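# Structure Identifiability in Event-Driven Continuous Time Bayesian Networks with Hidden Events

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure theorems for event-driven continuous time Bayesian networks (ECTBNs) assume that all events are recorded and that the functions summarizing their histories are known. We remove both assumptions for models with two properties. Rates are positive on a fixed, strongly connected set of transitions, and history features switch a bounded number of times per unit time, as recency and count-threshold features do.

Within this class, and for any law of the hidden events, the true graph among the state variables is the unique minimal graph that explains the state trajectories, provided it has no two-cycle. Two-cycles are covered if no two rate tables are in an explicit, non-generic relation that we call resonance. They are also covered for recency features driven by independent Poisson events from an empty history. Among models without resonance, the law of the states determines every rate and the law of the hidden switching process.

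When there is no two-cycle, or no resonance, we give a strongly consistent, though computationally inefficient, estimator from one state trajectory in which each rate table is active for a positive fraction of the time. Two examples show that neither the switching bound nor the alternative conditions on two-cycles can simply be deleted.

## Introduction

The events that drive a system are often missing from its records. A clinic tracks symptoms but not meals, and a social service agency tracks employment but not family emergencies. An unrecorded event that acts on two state variables makes each of them predictive of the other, so it can be mistaken for an edge between them.

Bhattacharjya et al. (2020) introduced ECTBNs, in which the transition rates of a state variable depend on its state parents and on finite-valued features of event histories. Their main result, Theorem 9, characterizes the graphs that can represent the process, called S-maps, through the intensities conditional on the features. Their Theorem 10 asserts a unique minimal S-map, and their Theorem 11 asserts consistent learning. These results require access to the events and the generating features. We ask whether the conclusions survive when only the states are seen.

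As an example, consider a binary variable that imitates its parent. It flips at rate 1 when they agree and at rate 9 when they disagree, as in a benchmark of Shpak, Miasojedow, and Rejchel (2020). The product of its two rates is 9 for either value of the parent, so rapid back-and-forth flips do not reveal the parent's influence. We show that a hidden Markov driver can reverse an edge with this constant-product property without changing the law of the states. Hidden events that act through finitely many time windows cannot do so, whatever their law.

**Contributions.** For positive models with boundedly many feature switches, we make three contributions:

1. We characterize S-maps with all events hidden, under any one of three conditions (Theorem 6). Two of the conditions place no further restriction on the state transition rates.
2. Absent resonance, we identify the rates themselves (Theorem 7). For recency features we also identify the edges and windows of any labels that are observed, under a support condition on the events (Corollary 8).
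3. We give a consistent learner that is told nothing about the events, features or windows, under an occupation condition (Theorem 9).

## Related Work

Continuous time Bayesian networks (CTBNs) and their minimal S-maps are due to Nodelman, Shelton, and Koller (2002; 2003). Window features come from Gunawardana, Meek, and Xu (2011) and Bhattacharjya, Subramanian, and Gao (2018). Shpak, Miasojedow, and Rejchel (2020) prove finite-sample recovery for fully observed log-linear CTBNs. Studer et al. (2016) and Linzner and Koeppl (2018) give inference methods for incomplete state observations.

With latent processes, independence constraints determine an equivalence class of graphs (Mogensen and Hansen 2020; Kempf, Kilbertus, and Manten 2026). Here the hidden events may act on every variable, so there need not be any such constraint. Identifiability is also studied for hidden regimes with a specified dynamic model (Rydén 1996; Balsells-Rodas et al. 2026). We leave the event law unspecified, except in our Poisson case.

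The closest techniques use short bursts of transitions. Gaitonde, Moitra, and Mossel (2024) recover undirected graphs from Glauber updates, including with unobserved sites, and their later paper (2025) uses cycles of flips for Ising models. Mossel and Sridhar (2026) recover the undirected graph of a non-stationary Hawkes process. We borrow the idea of reading products of rates from bursts. Example 10 shows that no argument valid for all hidden Markov drivers can orient every edge. Our additional step uses holding times and the bound on the number of switches.

## ECTBNs with Hidden Events: Model Description

### Notation

Let $X_1,\dots,X_n$ be state variables, each with finitely many and at least two values, and let $\Omega=\prod_i\mathrm{Val}(X_i)$. Each variable has a fixed, strongly connected set of allowed transitions. A *move* $(x,x')$ changes one coordinate by an allowed transition.

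A *table* $q$ assigns a positive rate to every move. Its exit rates and generator are

$$\Lambda_q(x)=\sum_{x'}q(x,x'),\qquad (Q_qu)(x)=\sum_{x'}q(x,x')\,(u(x')-u(x)).$$

The *weight* $q(\gamma)$ of a walk $\gamma$ is the product of the rates of its moves.

### Formulation

**Definition 1.** *A model $\mathcal N$ on $[0,T)$ is a joint law for an initial state $X(0)$ and a right-continuous step function $(q_t)$ with values in a finite set of tables. Given these, $X$ is the Markov chain with rates $q_t$ at time $t$.*

- *The state law is the marginal law of $X$.*
- *$\Theta(\mathcal N)$ is the set of tables visited with positive probability.*
- *The graph $\mathcal G(\mathcal N)$ has the edge $X_j\to X_i$, for $j\ne i$, if some rate of $X_i$ depends on $x_j$ in some table of $\Theta(\mathcal N)$.*

An ECTBN with positive rates and piecewise constant features is such a model, because states do not influence events. The table $q_t$ collects the conditional intensity matrices selected by the features at time $t$. If all admissible feature vectors occur, $\mathcal G(\mathcal N)$ is the state part of the usual minimal S-map.

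We call a discontinuity of $(q_t)$ a *switch*.

**Assumption 2.** *There is a finite $m$ such that $(q_t)$ almost surely has at most $m$ switches in $[0,T)$.*

The number $m$ need not be known, and switches may be arbitrarily close together.

A *count-threshold feature* indicates whether a label occurred at least $k$ times in $(t-b,t-a]$. A *recency feature* is the case $k=1$, $a=0$.

**Lemma 3.** *A model driven by finitely many count-threshold features satisfies Assumption 2 for every locally finite event process. Its number of switches per unit time is also bounded.*

All proofs are in Appendix A.

## Structure Identifiability

**Definition 4.** *A directed graph $\mathcal G$ on the state variables is a hidden S-map for $\mathcal N$ if some model $\mathcal N'$ satisfying Assumption 2 has the same state law and $\mathcal G(\mathcal N')\subseteq\mathcal G$.*

The competing model $\mathcal N'$ may use different labels, windows and rates, and any event law.

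**Definition 5.** *For $u:\Omega\to(0,\infty)$, the Doob transform of a table $q$ is*

$$q^u(x,x')=q(x,x')\,u(x')/u(x).$$

*We call $q$ and $q^u$ equivalent. The ordered pair $(q,q^u)$ is resonant if $u$ is non-constant and $Q_qu=\kappa-cu$ for some constants $\kappa,c$.*

We use three alternative conditions.

- **(C1)** $\mathcal G(\mathcal N)$ has no two-cycle. Longer cycles are allowed.
- **(C2)** No pair of tables in $\Theta(\mathcal N)$ is resonant.
- **(C3)** $\mathcal N$ is an ECTBN with recency features. Its labels are independent homogeneous Poisson processes with positive rates, independent of $X(0)$ and started from an empty history at time $0$.

For a fixed ECTBN graph, (C2) fails only on a Lebesgue-null set of intensity parameters. Indeed, equivalence of two differently parametrized tables already forces a nontrivial polynomial equation between closed-walk weights.

Our main theorem follows.

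**Theorem 6.** *Let $T>0$ and let $\mathcal N$ satisfy Assumption 2.*

1. *Every edge of $\mathcal G(\mathcal N)$ that is not part of a two-cycle belongs to every hidden S-map.*
2. *If (C1), (C2) or (C3) holds, then $\mathcal G$ is a hidden S-map if and only if $\mathcal G\supseteq\mathcal G(\mathcal N)$. In particular, $\mathcal G(\mathcal N)$ is the unique minimal hidden S-map.*

**Remark.** Under any of these conditions, hiding all events leaves the set of valid state graphs unchanged. The conditions are imposed only on the true model, and not on its competitors.

Theorem 6 rests on the following statement about rates.

**Theorem 7.** *Let $\mathcal N$ and $\mathcal N'$ satisfy Assumption 2 and have the same state law.*

*(a) Every table of $\mathcal N$ is equivalent to a table in $\Theta(\mathcal N)\cap\Theta(\mathcal N')$.*

*(b) If $\mathcal N$ satisfies (C2), then $\Theta(\mathcal N)\subseteq\Theta(\mathcal N')$. If both models satisfy (C2), they give the same joint law to $X(0)$ and $(q_t)$.*

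*(c) Suppose $\mathcal N$ satisfies (C3). For a set $A$ of its labels, let $q_A$ be the table in which exactly the features of labels in $A$ are on. Then $q_A\in\Theta(\mathcal N')$ for every $A$.*

When some labels are recorded, their edges can be identified as well.

**Corollary 8.** *Consider two ECTBNs as in Definition 1 that satisfy (C2) and have recency features with windows shorter than $T$. Suppose each event process starts from an empty history and has the same null sets on $[0,T)$ as independent Poisson processes. Suppose also that the two models give the same joint law to the states and a common subset of labels.*

*Then, for each such label $E$ and each state variable $X$, the rates of $X$ depend on the feature of $E$ in one model if and only if they do in the other. When they do, the two windows are equal.*

We next learn the graph from one state trajectory of integer length $T$. Cut it into unit blocks and let $\hat P_T$ be their empirical law. Let $B_1,B_2,\dots$ list the sets of paths that prescribe the state at finitely many rational times in $[0,1)$, and put

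$$d(P,P')=\sum_l2^{-l}\,|P(B_l)-P'(B_l)|.$$

Appendix A constructs a fixed list of compact sets $\mathcal L_k$ of state laws on $[0,1)$, each with a graph $\mathcal G_k$. Together they cover all models that satisfy Assumption 2 and either (C1) or (C2). The estimate $\hat{\mathcal G}_T$ is $\mathcal G_k$ for the least $k\le T$ with $d(\hat P_T,\mathcal L_k)\le T^{-1/4}$. It is empty if there is no such $k$.

**Theorem 9.** *Fix a table path on $[0,\infty)$ with finitely many values and a bounded number of switches per unit time. Suppose its tables satisfy (C1) or (C2), and the fraction of time spent in each has positive lower limit. Then, almost surely, $\hat{\mathcal G}_T$ equals the graph of these tables for all large $T$.*

**Remark.** The theorem applies conditionally on the events, which need not be stationary or ergodic. The occupation condition plays the role of the count condition in Theorem 11 of Bhattacharjya et al. (2020). The passage from disjoint compact sets to a consistent estimator follows Dembo and Peres (1994). We claim no bound on computation time.

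## Limits of Identifiability

Both examples use the intertwining idea of Rogers and Pitman (1981) and Diaconis and Fill (1990).

Fix a table $q$ and write $(Pu)(x)=\sum_{x'}q(x,x')u(x')$. Let a hidden Markov chain $Z$ with generator $\Gamma$ select the table $q^{u_z}$ when $Z=z$, and let $X(0)=x^0$. The joint density of a state path on $[0,t]$ and $Z_t=z$ is the $q$-weight of the path times $\beta_t(z)u_z(x(t))$. Here $\beta$ is continuous, $\beta_0(z)=\Pr(Z_0=z)/u_z(x^0)$, and the forward equation reads

$$u_z(x)\,\dot\beta(z)=\sum_{z'}\beta(z')\,u_{z'}(x)\,\Gamma(z',z)-\beta(z)\,(Pu_z)(x),\qquad x=x(t).\tag{1}$$

**Example 10 (without Assumption 2, an edge can be reversed).** Number the states $(+,+),(-,+),(-,-),(+,-)$ as $0,1,2,3$ modulo 4. Let $q(k,k+1)=p$ and $q(k,k-1)=r$, where $p>r>0$ and $p+r=1$.

Put $R(u)=u(0)u(2)/(u(1)u(3))$. In $q^u$, the rates of $X_2$ ignore $X_1$ exactly when $R(u)=r/p$. The rates of $X_1$ ignore $X_2$ exactly when $R(u)=p/r$.

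Choose $a,b>0$ with $ab=r/p$ and $(pa+rb)(pb+ra)=p/r$. This is possible because the latter product equals $r/p$ at $a=b$ and is unbounded along the curve $ab=r/p$. Set

$$u_1=(a,1,b,1),\quad u_2=(b,1,a,1),\quad u_3=Pu_1,\quad u_4=Pu_2.$$

All four functions have $R=r/p$, and their sum is the constant $a+b+2$. Moreover,

$$Pu_3=2pr\,u_1+(p^2+r^2)u_2,\qquad Pu_4=(p^2+r^2)u_1+2pr\,u_2.$$

Thus $Pu_z=\sum_{z'}u_{z'}W(z',z)$ for a stochastic matrix $W$. Take $\Gamma=W-I$ and $\Pr(Z_0=z)=u_z(x^0)/(a+b+2)$. Then $\beta_t(z)=e^{-t}/(a+b+2)$ solves (1), so the state law is that of the constant table $q$. The graph of this model is the single edge $X_2\to X_1$.

Replacing each $u_z(k)$ by $u_z(k+1)$ inverts $R$ and preserves the other identities. This gives the same state law with the single edge $X_1\to X_2$.

**Example 11 (a two-cycle with resonance can disappear).** Let $q$ flip each of two $\pm1$ variables at rate 1, and let $x^0=(+,+)$. Let $u$ be one of

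$$1+\tfrac12x_1,\qquad 1+\tfrac12x_2,\qquad 1+\tfrac14(x_1+x_2).$$

In each case $Pu=2$ and $u(x^0)=3/2$.

The hidden chain moves from 1 to 2 at rate 2, and from 2 to 3 at rate 4. It starts at 1 or 2 with probabilities $2/5$ and $3/5$. Put $u_1=u_3=1$ and $u_2=u$. Equation (1) gives $\beta_t(1)=\beta_t(2)=\frac25e^{-4t}$, and the state path has density

$$\frac25\Big[e^{-4t}\big(1+u(x(t))\big)+4\int_0^te^{-4\tau-2(t-\tau)}u(x(\tau))\,d\tau\Big].$$

This expression is affine in $u$. Hence the third choice has the same state law as an even mixture of the first two. The third choice has both edges, the mixture has none, and each model has at most two switches.

Both models are recency ECTBNs. Give each hidden transition its own label, use windows longer than $T$, and allow an event at time $0$.

## Conclusions

For positive ECTBNs with window features, the directed state graph is identifiable without event data under any one of (C1)–(C3). Among models satisfying (C2), all rates are identifiable too.

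Unlike the fully observed theory, ours does not cover rates that vanish for some parent values, and it does not reconstruct the hidden labels. Efficient learning remains open, as does an exact description of the identifiable two-cycles in resonant models.

## References

Balsells-Rodas, C.; Matsui, T.; Mediano, P. A. M.; Wang, Y.; and Li, Y. 2026. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

Bhattacharjya, D.; Shanmugam, K.; Gao, T.; Mattei, N.; Varshney, K. R.; and Subramanian, D. 2020. Event-driven continuous time Bayesian networks. In *Proc. AAAI*.

Bhattacharjya, D.; Subramanian, D.; and Gao, T. 2018. Proximal graphical event models. In *Adv. Neur. Inf. Process. Syst.*

Dembo, A., and Peres, Y. 1994. A topological criterion for hypothesis testing. *Ann. Statist.* 22(1):106–117.

Diaconis, P., and Fill, J. A. 1990. Strong stationary times via a new form of duality. *Ann. Probab.* 18(4):1483–1522.

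Gaitonde, J.; Moitra, A.; and Mossel, E. 2024. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Gaitonde, J.; Moitra, A.; and Mossel, E. 2025. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

Gunawardana, A.; Meek, C.; and Xu, P. 2011. A model for temporal dependencies in event streams. In *Adv. Neur. Inf. Process. Syst.*

Kempf, S.; Kilbertus, N.; and Manten, G. 2026. Markov-equivalent conditional independence graphs on path spaces. arXiv:2611.20877.

Linzner, D., and Koeppl, H. 2018. Cluster variational approximations for structure learning of continuous-time Bayesian networks from incomplete data. In *Adv. Neur. Inf. Process. Syst.*

Mogensen, S. W., and Hansen, N. R. 2020. Markov equivalence of marginalized local independence graphs. *Ann. Statist.* 48(1):539–559.

Mossel, E., and Sridhar, A. 2026. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

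Nodelman, U.; Shelton, C. R.; and Koller, D. 2002. Continuous time Bayesian networks. In *Proc. UAI*.

Nodelman, U.; Shelton, C. R.; and Koller, D. 2003. Learning continuous time Bayesian networks. In *Proc. UAI*.

Rogers, L. C. G., and Pitman, J. W. 1981. Markov functions. *Ann. Probab.* 9(4):573–582.

Rydén, T. 1996. On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *J. Appl. Probab.* 33(3):640–653.

Shpak, M.; Miasojedow, B.; and Rejchel, W. 2020. Structure learning for CTBN's via penalized maximum likelihood methods. arXiv:2006.07648.

Studer, L.; Paulevé, L.; Zechner, C.; Reumann, M.; Rodríguez Martínez, M.; and Koeppl, H. 2016. Marginalized continuous time Bayesian networks for network reconstruction from incomplete observations. In *Proc. AAAI*.

## Appendix A: Proofs

### Window Features

*Proof of Lemma 3.* Just after a count-threshold feature turns off, its window contains at most $k-1$ events. Any further turn-off less than $b-a$ time units later is caused by one of those events leaving the window. So the feature turns off at most $k$ times in any half-open interval of length $b-a$. Turn-ons and turn-offs alternate, and there are finitely many features. ∎

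### Equivalent Tables

Fix a state $x^0$ and write $v_q(x)=\Lambda_q(x)-\Lambda_q(x^0)$. Part (i) below is the classical argument behind Kolmogorov's cycle criterion.

**Lemma 12.**

*(i) Two tables are equivalent if and only if they give equal weight to every closed walk from any one fixed state.*

*For (ii)–(iv), let $q'=q^u$ with $u$ non-constant and $u(x^0)=1$.*

*(ii) $v_{q'}\ne v_q$.*

*(iii) If $(q,q')$ is not resonant, then $1/u-1$ is not a multiple of $v_{q'}-v_q$.*

*(iv) If $Q_qu=\kappa-cu$, then $c>0$,*

$$v_{q'}-v_q=\kappa(1/u-1),\qquad \Lambda_{q'}(x^0)-\Lambda_q(x^0)=\kappa-c.$$

*Proof.* (i) The factors $u$ cancel along a closed walk. Conversely, suppose closed walks from $x$ have equal weights under $q$ and $q'$. Appending a fixed return walk shows that $q'(\gamma)/q(\gamma)$, for a walk $\gamma$ from $x$ to $y$, depends only on $y$. Call this ratio $u(y)$. Then $q'=q^u$.

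The remaining parts use the identity $\Lambda_{q'}-\Lambda_q=(Q_qu)/u$. Note that $Q_qu\le0$ at a maximum of $u$ and $Q_qu\ge0$ at a minimum. Also, by irreducibility, $Q_qu=0$ forces $u$ to be constant.

(ii) If $(Q_qu)/u$ were constant, these signs would make it zero, and $u$ would be constant.

(iii) The multiple would be nonzero, since $u$ is non-constant. Multiplying the relation by $u$ would put $Q_qu$ in the span of $1$ and $u$.

(iv) We have $\kappa-c\max u\le0\le\kappa-c\min u$, so $c\ge0$. If $c=0$, then $\kappa=0$ and $Q_qu=0$, which is impossible. The formulas follow from $(Q_qu)/u=\kappa/u-c$. ∎

### Observable Functions of the Table Path

Let $\mathcal N,\mathcal N'$ be as in Theorem 7, with table sets $\Theta,\Theta'$ and a common switch bound $m$. All functions below are defined on the table paths with values in $\Theta\cup\Theta'$ and at most $m$ switches. Put

$$w=\exp\Big(-\int_0^T\Lambda_{q_t}(x^0)\,dt\Big),\qquad \int F\,d\nu=\mathbb E_{\mathcal N}\big[\mathbf 1\{X(0)=x^0\}\,wF\big].$$

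Define $\nu'$ in the same way from $\mathcal N'$.

An *itinerary* in a closed interval $I\subset[0,T)$ is a closed walk $e_1,\dots,e_k$ from $x^0$, together with times $t_1\le\dots\le t_k$ in $I$. Let $x(t)$ be its position after all moves with times at most $t$. Its function is

$$F=\prod_{l=1}^kq_{t_l}(e_l)\,\exp\Big(-\int_Iv_{q_t}(x(t))\,dt\Big).\tag{2}$$

Let $\mathcal O(I)$ be the smallest vector space that contains these functions and is closed under uniformly bounded pointwise limits of sequences. The empty itinerary gives $1\in\mathcal O(I)$.

**Lemma 13.**

*(i) $\int F\,d\nu=\int F\,d\nu'$ for all $F\in\mathcal O(I)$.*

*(ii) If $I_1,I_2\subseteq I$ and $\max I_1\le\min I_2$, then $\mathcal O(I_1)\,\mathcal O(I_2)\subseteq\mathcal O(I)$.*

*(iii) For $a\in I$, the space $\mathcal O(I)$ is closed under multiplication by any function of the equivalence class of $q_a$.*

*Proof.* Each property passes to linear combinations and bounded limits, one factor at a time in (ii). It therefore suffices to treat functions of the form (2).

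(i) For strictly increasing times, $\int F\,d\nu$ is the density of the corresponding state path. The two integrals thus agree for almost every time vector. Every weakly increasing vector is a coordinatewise limit from the right of such vectors. Right-continuity and dominated convergence give equality for all of them.

(ii) Concatenate the two itineraries.

(iii) Insert at time $a$ a closed walk $\gamma$ from $x(a)$. This multiplies $F$ by $q_a(\gamma)$. The functions $q\mapsto q(\gamma)$ include $1$ and are closed under products. By Lemma 12(i), they are constant on each equivalence class and separate the finitely many classes. Hence they span all functions of the class. ∎

For each $x$, fix a walk $\gamma_x$ from $x^0$ to $x$ and a return walk $\bar\gamma_x$. Consider the itinerary that follows $\gamma_x$ at time $a$ and $\bar\gamma_x$ at time $b$. Dividing its function by the class function $q_a(\gamma_x\bar\gamma_x)$ shows that

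$$U_x(a,b)=\frac{q_b(\bar\gamma_x)}{q_a(\bar\gamma_x)}\exp\Big(-\int_a^bv_{q_t}(x)\,dt\Big)\in\mathcal O([a,b]).\tag{3}$$

For continuous $\varphi$, form the sums $\sum_l\varphi(t_l)\,(U_x(t_{l-1},t_l)-1)$ over equal partitions of $[a,b]$ with mesh $\delta\to0$. On a cell without a switch, $U_x-1=-\delta v_{q_t}(x)+O(\delta^2)$. At most $m$ cells contain a switch, and each contributes a bounded amount. The sums are therefore uniformly bounded, and their limit is

$$Y_x(\varphi)=\sum_{\text{switches }\tau\in(a,b]}\varphi(\tau)\Big(\frac{q_\tau(\bar\gamma_x)}{q_{\tau-}(\bar\gamma_x)}-1\Big)-\int_a^b\varphi(t)\,v_{q_t}(x)\,dt\ \in\ \mathcal O([a,b]).\tag{4}$$

At a switch from $q$ to $q^u$ with $u(x^0)=1$, the ratio in (4) equals $1/u(x)$.

The next lemma uses the standard multilinear majority polynomial to discard intervals that contain a switch.

**Lemma 14.** *For every $A\subseteq\Theta\cup\Theta'$ and every $I$ of positive length, some $M_A(I)\in\mathcal O(I)$ equals $1$ on paths that stay in $A$ throughout $I$, and equals $0$ on paths that avoid $A$ throughout $I$.*

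*Proof.* First we construct, on any interval $J$, a function in $\mathcal O(J)$ that equals $\mathbf 1\{q\in A\}$ whenever the path is constantly $q$ on $J$.

Fix $q^*\in A$. For each other table $q\in\Theta\cup\Theta'$ equivalent to $q^*$, Lemma 12(ii) gives a state $x$ with $v_q(x)\ne v_{q^*}(x)$. An affine function of (3) then equals $0$ on the constant path $q$ and $1$ on the constant path $q^*$. Place these functions on disjoint subintervals of $J$, multiply them, and multiply by the indicator of the class of $q^*$ at one time in $J$. Summing over $q^*\in A$ gives the required function.

Now take such functions $H_1,\dots,H_{2m+1}$ on disjoint closed subintervals of $I$, and set

$$M_A(I)=\sum_{S\subseteq\{1,\dots,2m+1\},\ |S|>m}\ \prod_{l\in S}H_l\prod_{l\notin S}(1-H_l).$$

This lies in $\mathcal O(I)$ by Lemma 13(ii). The path is constant on at least $m+1$ of the subintervals.

If the path avoids $A$, then at least $m+1$ of the $H_l$ are $0$, and every term vanishes. If it stays in $A$, then at least $m+1$ of them are $1$, so every omitted term with $|S|\le m$ vanishes. The sum over all $S$ is identically $1$, and hence $M_A(I)=1$. ∎

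We next locate individual switches. A *detector* for distinct tables $(q,q')$ on $J=[a,b]$ is a function $D\in\mathcal O(J)$ with a *profile* $\psi$ that vanishes outside $J$. We require $D=\psi(\tau)$ whenever the path, restricted to $J$, equals $q$ before $\tau$ and $q'$ from $\tau$ onward. Here $\tau$ may lie outside $J$. There are three cases.

- *Inequivalent tables.* Multiply the indicator that $q_a$ is equivalent to $q$ by the indicator that $q_b$ is equivalent to $q'$. The profile is $\mathbf 1_{(a,b]}$.
- *Equivalent, non-resonant tables.* Write $q'=q^u$ with $u(x^0)=1$. By Lemma 12(iii), there is $\zeta\in\mathbb R^\Omega$ with $\zeta\cdot(1/u-1)=1$ and $\zeta\cdot v_{q'}=\zeta\cdot v_q$. Then $\sum_x\zeta_xY_x(1)+(b-a)\,\zeta\cdot v_q$ has profile $\mathbf 1_{(a,b]}$.
- *Resonant tables.* With the same normalization, choose $x$ with $u(x)\neq1$ and a smooth $\chi$ compactly supported in $(a,b)$. On the paths in question, $-\int\chi'v_{q_t}(x)\,dt=\chi(\tau)(v_{q'}(x)-v_q(x))$. By Lemma 12(iv), $Y_x(\chi')/(1/u(x)-1)$ has profile $\chi'+\kappa\chi$.

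The *sequence* of a path is the list of its successive tables. We write $\tau_1<\tau_2<\cdots$ for its switch times.

**Lemma 15.** *Let $\sigma=(\sigma_0,\dots,\sigma_K)$ be a sequence, and let $J_1<\dots<J_K$ be disjoint closed intervals in $(0,T)$. Let $D_k$ be a detector for $(\sigma_{k-1},\sigma_k)$ on $J_k$ with profile $\psi_k$. There is a bounded $\Psi$ such that:*

*(i) $\int\Psi\,d\nu=\int\Psi\,d\nu'$;*

*(ii) $\Psi=0$ on every path that misses some $\sigma_k$;*

*(iii) on paths with at most $K$ switches, $\Psi=\prod_k\psi_k(\tau_k)$ if the sequence is $\sigma$, and $\Psi=0$ otherwise.*

*Proof.* Choose disjoint closed intervals of positive length with $I_0<J_1<I_1<\dots<J_K<I_K$, and put

$$\Psi=\prod_{k=0}^KM_{\{\sigma_k\}}(I_k)\prod_{k=1}^KD_k.$$

Lemma 13 gives (i). If $\Psi\ne0$, then by Lemma 14 the path equals $\sigma_k$ at some time $t_k\in I_k$ for every $k$. This gives (ii).

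Suppose in addition that the path has at most $K$ switches. Its sequence must then be $\sigma$, with $\tau_k\in(t_{k-1},t_k]$. It follows that $D_k=\psi_k(\tau_k)$, and so $\tau_k\in J_k$.

Conversely, on a path with sequence $\sigma$ and all $\tau_k\in J_k$, every majority factor is $1$ and $D_k=\psi_k(\tau_k)$. This proves (iii). ∎

### Proof of Theorem 7

**(a)** Let $C$ be an equivalence class meeting $\Theta$, and put $A=C\cap\Theta$. Suppose $A\cap\Theta'=\emptyset$.

Choose $x^0$ and an interval $I$ with rational endpoints such that the set $B$ of paths staying in $C$ throughout $I$ has $\nu(B)>0$. Apply Lemma 13(iii) successively at the rational times in $I$ and pass to the limit. By right-continuity, $\mathbf 1_BM_A(I)\in\mathcal O(I)$.

By Lemma 14, this function has $\nu$-integral $\nu(B)$ and $\nu'$-integral $0$. This contradicts Lemma 13(i).

**(b)** Suppose $q^*\in\Theta\setminus\Theta'$, and choose $x^0$ so that paths visiting $q^*$ have positive $\nu$-mass. Among sequences that contain $q^*$ and have positive $\nu$-mass, take a longest one, $\sigma=(\sigma_0,\dots,\sigma_K)$.

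Apply Lemma 15 with any detectors. By its part (ii), $\int\Psi\,d\nu'=0$. By the choice of $\sigma$, $\nu$-almost every path visiting $q^*$ has at most $K$ switches. Hence

$$\int_{\{\text{sequence}=\sigma\}}\prod_{k=1}^K\psi_k(\tau_k)\,d\nu=0.\tag{5}$$

If $K=0$, this is already a contradiction. Otherwise (C2) makes every profile an indicator $\mathbf 1_{(a_k,b_k]}$. Countably many of the resulting boxes cover the simplex $\{0<\tau_1<\dots<\tau_K<T\}$. So $\sigma$ has zero mass, a contradiction.

Now let both models satisfy (C2), and fix any $x^0$. If $\nu\ne\nu'$, take a longest sequence $\sigma$ on whose paths they differ. It has positive mass in at least one model, so none of its switches is resonant. The measures agree on all paths with more switches. Lemma 15 therefore shows that, on paths with sequence $\sigma$, they agree on each of the boxes above.

Together with the empty set, these boxes are closed under intersection. They generate the Borel sets, and countably many of them cover the simplex. Hence the measures agree on $\sigma$, a contradiction. Since $w>0$ and $x^0$ was arbitrary, the joint laws of $X(0)$ and $(q_t)$ coincide.

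**(c)** Shorten $T$ so that it is below every window of $\mathcal N$. Then $q_t=q_{A_t}$, where $A_t$ is the set of labels seen by time $t$. Every $q_A$ is visited with positive probability. Suppose one of them is not in $\Theta'$, and choose $x^0$ and $\sigma$ as in (b). The derivation of (5) did not use (C2), so (5) holds and $K\ge1$.

The process $A_t$ is an increasing Markov chain. Its exit rate $\lambda(A)$ is the total rate of the labels outside $A$. Let $\rho(\tau)$ be the density of the switch times, jointly with $X(0)=x^0$ and the sequence $\sigma$.

To compute $\rho$, sum over the successive values of $A_t$ and integrate out the jumps that leave the table unchanged. A convolution of exponentials is a sum of polynomial multiples of the same exponentials. So, with $\tau_0=0$ and $\tau_{K+1}=T$, the density $\rho$ is a finite sum of terms

$$\text{polynomial}(\tau)\cdot\exp\Big(-\sum_{k=0}^K\lambda(A^{(k)})(\tau_{k+1}-\tau_k)\Big),\qquad A^{(0)}\subseteq\dots\subseteq A^{(K)}.\tag{6}$$

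In each exponent, the coefficient of $\tau_k$ is $\lambda(A^{(k)})-\lambda(A^{(k-1)})\le0$.

Let $\mathcal R$ index the resonant switches of $\sigma$, with constants $\kappa_k$ and $c_k>0$. In (5), use the profiles $\chi_k'+\kappa_k\chi_k$ with nonzero $\chi_k\ge0$ for $k\in\mathcal R$, and indicators otherwise. Integrate by parts and shrink the intervals to an arbitrary point of the simplex. This gives

$$\prod_{k\in\mathcal R}(\kappa_k-\partial_k)(w\rho)=0.$$

By Lemma 12(iv), $\partial_kw=(\kappa_k-c_k)w$ for $k\in\mathcal R$. Therefore $\prod_{k\in\mathcal R}(c_k-\partial_k)\rho=0$.

On the polynomial multiples of any one exponential in (6), the operator $c_k-\partial_k$ is a positive constant plus a locally nilpotent operator. It is thus injective. The spaces belonging to distinct exponents are linearly independent, so $\rho=0$. This contradicts the positive mass of $\sigma$. ∎

### Proof of Theorem 6

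Let $\mathcal N'$ satisfy Assumption 2 and have the same state law as $\mathcal N$.

For part 1, suppose $\mathcal G(\mathcal N)$ contains $X_j\to X_i$ but not $X_i\to X_j$. Take $q\in\Theta(\mathcal N)$ in which a rate of $X_i$ depends on $x_j$. By Theorem 7(a), some $q^u$ is a table of both models.

The rates of $X_j$ ignore $x_i$ in both $q$ and $q^u$, because both are tables of $\mathcal N$. Fix the other coordinates and write $u=u(x_i,x_j)$. Then $u(a,b')/u(a,b)$ is independent of $a$ for each allowed transition $b\to b'$. By strong connectivity, this holds for all $b,b'$.

Equivalently, $u(a',b)/u(a,b)$ is independent of $b$. So the chosen rate of $X_i$ still depends on $x_j$ in $q^u$, and $X_j\to X_i$ belongs to $\mathcal G(\mathcal N')$.

For part 2, every supergraph of $\mathcal G(\mathcal N)$ is a hidden S-map, as $\mathcal N$ itself shows. It remains to prove $\mathcal G(\mathcal N)\subseteq\mathcal G(\mathcal N')$. Under (C1) this is part 1, and under (C2) it follows from Theorem 7(b).

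Under (C3), the rates of $X_i$ in any table of $\mathcal N$ equal its rates in $q_A$, where $A$ is the set of labels whose feature for $X_i$ is on. Theorem 7(c) then applies. ∎

### Proof of Corollary 8

Condition on the observed labels. For almost every realization, the two conditional models satisfy Assumption 2 and (C2), and they have the same state law. By Theorem 7(b), the joint law of the observed labels and the table path is the same in both models.

Fix $\ell\ge0$. Features switch only at arrivals or one window length after arrivals. By absolute continuity, almost surely any switch exactly $\ell$ after an arrival of $E$ is caused by that arrival. So the rates of $X$ can change at lag $\ell$ with positive probability only if they depend on the feature of $E$ and $\ell\in\{0,w_{E,X}\}$, where $w_{E,X}$ is the window.

Conversely, suppose they depend on that feature for some setting of the other features of $X$. Under Poisson events, this setting has positive probability at the first arrival of $E$, and also at the expiry of a lone arrival of $E$. The same is true under any law with the same null sets.

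Thus the set of lags at which the rates of $X$ change with positive probability is $\{0,w_{E,X}\}$ if the dependence is present, and empty otherwise. This set is the same in both models. ∎

### Proof of Theorem 9

For each $K$ and $\mathcal G$, consider the $K$-tuples of tables that have graph $\mathcal G$ and satisfy (C1) or (C2). This set is defined by a first-order formula in polynomial equations and inequalities. By the Tarski–Seidenberg theorem it is semialgebraic, so it is a finite union of locally closed sets and hence a countable union of compact sets.

For each such compact set $\mathcal K$ and positive integers $m,s$, form models on $[0,1)$ as follows. Take a tuple in $\mathcal K$ and a probability measure on the compact space

$$\Omega\times\{1,\dots,K\}^{m+1}\times\{0\le\tau_1\le\dots\le\tau_m\le1\}.$$

A point of this space specifies an initial state and a table path. Require each of the $K$ indices to have expected occupation time at least $1/s$.

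These measures form a weakly compact set. The probability of each $B_l$ is jointly continuous in the tuple and the measure. So the resulting set of state laws is compact for $d$. Enumerate the nonempty sets obtained in this way as $\mathcal L_1,\mathcal L_2,\dots$, with graphs $\mathcal G_1,\mathcal G_2,\dots$.

Every model used for $\mathcal L_k$ has graph exactly $\mathcal G_k$ and satisfies (C1) or (C2). Applying Theorem 6 in both directions shows that $\mathcal L_k$ and $\mathcal L_{k'}$ are disjoint whenever $\mathcal G_k\ne\mathcal G_{k'}$. By compactness, they are then a positive distance apart.

Let $P_T$ be the average, over the $T$ blocks, of the conditional law of a block given the past. It is the state law generated by the empirical measure of the blocks' initial states and table paths. By the hypotheses, there is a $k_0$ such that $\mathcal G_{k_0}$ is the true graph and $P_T\in\mathcal L_{k_0}$ for all large $T$.

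For each $l$, the quantity $T(\hat P_T(B_l)-P_T(B_l))$ is a sum of $T$ martingale differences bounded by 1. Azuma's inequality gives

$$\Pr\big(|\hat P_T(B_l)-P_T(B_l)|>\tfrac12T^{-1/4}\big)\le2e^{-\sqrt T/8}.$$

Take a union bound over $l\le T$, and bound the remaining terms of $d$ by $2^{-T}\le\frac12T^{-1/4}$. By the Borel–Cantelli lemma, almost surely $d(\hat P_T,P_T)\le T^{-1/4}$ for all large $T$.

The selected index $k$ then satisfies $k\le k_0$ and $d(\mathcal L_k,\mathcal L_{k_0})\le2T^{-1/4}$. For large $T$, this excludes each of the finitely many $k\le k_0$ with $\mathcal G_k\ne\mathcal G_{k_0}$. ∎
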